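# Certified support recovery via Boolean relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Pilanci, Wainwright and El Ghaoui introduced the interval relaxation of cardinality-constrained learning. For least squares with Gaussian design and noise, they stated a sufficient sample size for its exactness, up to an unspecified constant. We strengthen this result in three ways. First, we show that exactness certifies the selected variables. For losses with curvature, and with no model for the response, the probability that the relaxation is tight at a solution using an independent Gaussian noise feature is polynomially small. Second, we find the sharp threshold for support recovery in Gaussian single-index models, for arbitrary coefficients and for losses that include the squared, logistic, hinge and absolute losses. Below this threshold, and for losses with curvature, the relaxation is tight at no support at all. Third, we prove a lower bound on the sample size over all convex losses and ridge parameters. An explicit loss attains it within a factor of four, and with the exact constant when the sparsity is subpolynomial. In regression, this replaces the variance of the response by its inverse Fisher information. We also show that the ridge parameter in the original theorem must be changed.

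**Keywords** Sparsity · Convex relaxation · Support recovery · Single-index models · Phase transitions

**Mathematics Subject Classification** 90C25 · 90C09 · 62J07 · 68T05

## 1 Introduction

Fitting a model that uses only $k$ of $d$ available features is a basic task in high-dimensional statistics, and it is intractable in the worst case. Convex relaxations make the task feasible, and some of them can also prove that the answer they return is optimal. Two questions then arise. How much data is needed before such a proof becomes available? And does a proof of optimality say anything about whether the selected features matter?

Pilanci, Wainwright and El Ghaoui [15] rewrote cardinality-constrained ridge problems, for any convex loss, as convex programs in Boolean variables. Relaxing these variables to $[0,1]$ gives the *interval relaxation*. Their main statistical result [15, Theorem 2] concerns least squares with a standard Gaussian design, a $k$-sparse vector $w^*$ and Gaussian noise of variance $\gamma^2$. It asserts exactness with high probability once

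$$n>c_0\,\frac{\gamma^2+\|w^*\|_2^2}{w_{\min}^2}\,\log d, \tag{1}$$

where $w_{\min}$ is the smallest nonzero magnitude in $w^*$.

Later work identified this relaxation with the perspective relaxation [23], bounded its gap [1,24], developed semidefinite strengthenings [2,8,9], and carried the exactness analysis over to group sparsity [21]. For classification, Bertsimas et al. [5] gave a sufficient sample size for the combinatorial estimator, rather than for its relaxation. A sharp threshold is known for the Lasso in the linear model [20], and the order $k\log d$ is known to suffice for other procedures in single-index models [14]. Zhu and Wu [25] showed that best subset selection makes no false discoveries under a margin condition on the signal. We know of no published converse to (1), and of no analogue for the other losses considered in [15].

This paper answers both questions. Theorem 1 shows that a tight relaxation is unlikely to select any noise feature, however weak or nonlinear the signal is. Theorem 2 extends (1) to general losses and links. Theorem 3 gives the exact constant, together with a converse. Theorem 4 determines how much can be gained by changing the loss. We also find that the choice $\rho=\sqrt n$ of ridge parameter in [15, Theorem 2] does not yield exactness, whereas $\rho=n$ does (Corollary 1).

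Section 2 recalls the relaxation and its optimality conditions. Section 3 treats false certificates, Sect. 4 treats random ensembles, and Sect. 5 treats the choice of loss. Open questions appear in Sect. 6, and the longer proofs are in the Appendix.

## 2 Sparse learning and its interval relaxation

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$ and columns $X_j$, and let $1\le k<d$. A *loss* is a measurable function $f(t;y)$ that is finite and convex in $t\in\mathbb R$. We write $f'$ for its right derivative in $t$, $f^*$ for its conjugate, and $\|\cdot\|$ for the Euclidean or operator norm. For $\rho>0$, the problem of interest is

$$P^*:=\min_{\|w\|_0\le k}F(w),\qquad F(w):=\sum_{i=1}^n f(\langle x_i,w\rangle;y_i)+\frac\rho2\|w\|^2 . \tag{2}$$

Put $\Phi(v):=\sum_i f^*(-v_i;y_i)$. The interval relaxation of [15] is

$$P_{\rm IR}:=\min_{u\in[0,1]^d,\ \sum_j u_j\le k}G(u),\qquad G(u):=-\min_{v\in\mathbb R^n}\Big\{\Phi(v)+\frac1{2\rho}\sum_{j=1}^d u_j\langle X_j,v\rangle^2\Big\}. \tag{3}$$

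For a set $T$ of columns, let $w(T)$ minimize $F$ among vectors supported on $T$. Let $\mathcal V(T)$ be the set of inner minimizers in (3) at $u=1_T$. By Fenchel duality, $G(1_T)=F(w(T))$, and $v\in\mathcal V(T)$ if and only if

$$-v_i\in\partial f(\langle x_i,w(T)\rangle;y_i)\ \text{ for all } i,\qquad \langle X_j,v\rangle=\rho\, w_j(T)\ \text{ for all } j\in T. \tag{4}$$

We call the relaxation *tight* if $P_{\rm IR}=P^*$. We say that it *recovers* a set $S$ if $1_S$ is its unique minimizer, which implies tightness. The following criterion is [15, Proposition 1], stated so as to allow ties.

**Proposition 1** *Let $|T|=k$. Then $1_T$ is optimal in (3) if and only if some $v\in\mathcal V(T)$ satisfies*

$$\min_{j\in T}|\langle X_j,v\rangle|\ \ge\ \max_{j\notin T}|\langle X_j,v\rangle| . \tag{5}$$

*If the inequality is strict, then the relaxation recovers $T$.*

*Proof* Since $f$ is finite, $\Phi$ has compact sublevel sets, so (3) has a saddle point. Hence $1_T$ is optimal exactly when, for some $v\in\mathcal V(T)$, it maximizes $\sum_j u_j\langle X_j,v\rangle^2$ over feasible $u$. This is (5). Under strict inequality the maximizer is unique, and inserting $v$ into (3) gives $G(u)>G(1_T)$ for every other feasible $u$. □

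For a linear loss, $G$ is affine and the relaxation is always tight. Tightness can therefore be informative only when the loss has some curvature. We call $f$ *curved* if it is differentiable in $t$ and, for each $R$, there is $\nu_R>0$ such that every $f(\cdot;y)$ is $\nu_R$-strongly convex on $[-R,R]$. The squared, logistic and Poisson losses are curved.

## 3 Tightness as a statistical certificate

Let $S$ be a set of columns, and regard $X_S$ and $y$ as fixed. Suppose that the remaining $N:=d-|S|$ columns, the *null* columns, have i.i.d. $\mathcal N(0,1)$ entries. A *false certificate* occurs if the relaxation is tight and some optimal solution of (2) has a nonzero entry outside $S$.

**Theorem 1 (No false certificates)** *Let $N\ge\max\{k,|S|\}$ and $n\ge\alpha k\log(N/k)$ for some $\alpha>0$. Suppose that either*

*(i) every $f(\cdot;y_i)$ is differentiable and $\nu$-strongly convex, and $\rho>0$ is arbitrary; or*

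*(ii) $f$ is curved, $\|X_S\|\le H\sqrt n$, $\sum_i f'(0;y_i)^2\le H^2n$ and $\rho\ge n/H$.*

*Then there are $c,C>0$, depending only on $\alpha$ and on $\nu$ or $(H,(\nu_R)_{R})$, such that*

$$\mathbb P[\text{false certificate}]\ \le\ C\Big(\frac kN\Big)^{c\min\{1,\,n/\rho\}} . \tag{6}$$

Consider the rule that reports the selected variables when the relaxation has an integral solution, and reports nothing otherwise. The theorem bounds its probability of making even one false discovery. For least squares, nothing is assumed about the entries of $X_S$ or $y$, and $k$ need not equal $|S|$. The constant $\alpha$ may be arbitrarily small, and the solution of (2) may well contain many null variables. What is unlikely is that the relaxation certifies such a solution.

The bound tends to zero when $k=o(N)$ and $\rho=o(n\log(N/k))$. In general this range of $\rho$ cannot be enlarged by more than an arbitrarily slowly growing factor.

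**Proposition 2** *Consider least squares with $S=\emptyset$, $k=1$, $\|y\|=1$ and $n\ge\log d$. If $d\to\infty$ and $\rho/(n\log d)\to\infty$, then a false certificate occurs with probability tending to one.*

*Proof* The variables $g_j=\langle X_j,y\rangle$ are i.i.d. standard normal. Let $T=\{l\}$, where $l$ maximizes $|g_l|$. The dual vector is $v=y-X_lg_l/(\rho+\|X_l\|^2)$. Since $\max_j\|X_j\|^2=O_P(n)$,

$$\max_j|\langle X_j,v\rangle-g_j|=O_P\big(n\sqrt{\log d}/\rho\big)=o_P\big(1/\sqrt{\log d}\big).$$

The gap between the two largest $|g_j|$, multiplied by $\sqrt{2\log d}$, converges in law to an exponential variable. Hence (5) holds with probability tending to one. □

## 4 Exactness for random ensembles

From now on, the pairs $(x_i,y_i)$ are i.i.d. with $x_i\sim\mathcal N(0,I_d)$. The response depends on $x_i$ only through $Z_i:=\langle x_i,\theta\rangle$, where $\theta$ is a unit vector with support $S$ of size $k$. Thus $N=d-k$. We write $(Z,Y)$ for a copy of $(Z_i,y_i)$, and we number the coordinates so that

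$$S=\{1,\dots,k\},\qquad \theta_{\min}:=|\theta_1|\le\dots\le|\theta_k| .$$

In this section $\rho=\lambda n$ with $\lambda>0$, unless stated otherwise. We use two conditions.

**(A1)** For all $t,t',y$, we have $|f'(t;y)-f'(t';y)|\le L_0+L_1|t-t'|$. Moreover, $\mathbb E[(1+Z^2)f'(0;Y)^2]<\infty$.

As in Li and Duan [13], the population solution is a multiple $\mu\theta$ of $\theta$. Here $\mu$ minimizes $s\mapsto\mathbb E[f(sZ;Y)-f(0;Y)]+\lambda s^2/2$.

**(A2)** We have $\mu\ne0$. For each $\phi(z)\in\{1,z,|z|\}$, the function $h_\phi(t):=\mathbb E[\phi(Z)f'(\mu Z+t;Y)]$ is differentiable at $t=0$.

Conditions of this averaged type are standard for nonsmooth M-estimators [3]. Continuity of $h_1$ at zero implies that $f(\cdot;Y)$ is almost surely differentiable at $\mu Z$. Consequently $V:=-f'(\mu Z;Y)$ satisfies $\mathbb E[ZV]=\lambda\mu$. Define

$$\sigma^2:=\mathbb E V^2,\qquad \kappa:=h_1'(0),\qquad a:=\frac{\lambda|\mu|}{\sigma},\qquad b:=\frac{\lambda}{\lambda+\kappa}. \tag{7}$$

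Both $a$ and $b$ lie in $(0,1]$.

*Example 1 (Regression)* Let $Y=\langle x,w^*\rangle+\varepsilon$, with independent centered noise of variance $\gamma^2$, so that $\theta=w^*/\|w^*\|$. For the loss $\frac12(t-y)^2$,

$$\mu=\frac{\|w^*\|}{1+\lambda},\qquad b=\frac\lambda{1+\lambda},\qquad V=b\|w^*\|Z+\varepsilon,\qquad \frac1{a^{2}}=1+\frac{\gamma^2}{b^2\|w^*\|^2}.$$

The loss $|t-y|$ satisfies both conditions whenever the noise has a bounded continuous density, with no moment assumption.

*Example 2 (Logistic regression)* Let $Y\in\{0,1\}$ with $\mathbb E[ZY]\ne0$, and let $f(t;y)=\psi(t)-yt$ with $\psi(t)=\log(1+e^t)$. Both conditions hold whether or not the logistic model is correct. We have $V=Y-\psi'(\mu Z)$ and $\kappa=\mathbb E\psi''(\mu Z)$.

*Example 3 (Support vector machines)* Let $Y\in\{-1,1\}$ with $\mathbb E[ZY]\ne0$, and suppose that $\mathbb P[Y=1\mid Z=z]$ is continuous for $z\neq0$. The hinge loss $(1-yt)_+$ satisfies both conditions. Here $V=Y\,\mathbf 1\{\mu YZ<1\}$, and $\kappa$ is the density of $\mu YZ$ at $1$.

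### 4.1 A finite-sample guarantee

**Theorem 2** *Assume (A1) and (A2). Let $\Gamma\ge L_0+L_1|\mu|$ satisfy $\mathbb E\exp(V^2/\Gamma^2)\le2$, and put $\chi:=n(\lambda\mu\theta_{\min}/\Gamma)^2$. There are universal constants $c_0,c_1>0$ such that, if $\chi\ge c_0\log d$, the relaxation recovers $S$ with probability at least $1-2e^{-c_1\chi}$.*

For least squares this gives the sample size (1), but with a ridge parameter different from that in [15]. The change is necessary.

**Corollary 1** *Consider least squares in Example 1, with Gaussian noise.*

*(a) If $\rho=n$ and (1) holds with a large enough universal constant, the relaxation recovers $S$ with probability at least $1-2\exp\{-c\,nw_{\min}^2/(\gamma^2+\|w^*\|^2)\}$, where $c>0$ is universal.*

*(b) Let $\rho=\sqrt n$ and $\|w^*\|=1$, and fix $\gamma>0$. If $k/d\to0$ and $n\ge k\log d$, then $\mathbb P[P_{\rm IR}=P^*]\to0$, however large $n$ is.*

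*Proof* For (a), apply Theorem 2 with $\lambda=1$ and $\Gamma=2(\gamma^2+\|w^*\|^2)^{1/2}$.

For (b), the only dual vector for $S$ is $v=y-Xw(S)$. Projecting orthogonally to the columns of $X_S$ gives $\|v\|\ge(1-o_P(1))\gamma\sqrt n$. Also $\|w(S)\|\le\|X_S^\dagger y\|=O_P(1)$. By (4), $\max_{j\in S}|\langle X_j,v\rangle|/\|v\|=O_P(1)$. For $j\notin S$, the ratios $\langle X_j,v\rangle/\|v\|$ are i.i.d. standard normal. Hence (5) fails for $T=S$ with probability tending to one, and in that case tightness would be a false certificate. Now apply Theorem 1(i), conditionally on $(X_S,y)$. □

Part (b) contradicts [15, Theorem 2] as printed. The proof of Lemma 1 there bounds a noise variance by $4\gamma^2/\rho^2$, where the argument gives $4n\gamma^2/\rho^2$.

### 4.2 The sharp threshold

Define

$$n^*:=\max_{1\le j\le k}\ \frac{2\big(\sqrt{\log N}+b\sqrt{\log j}\,\big)^2}{a^2\,\theta_j^2}. \tag{8}$$

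**Theorem 3 (Sharp threshold)** *Fix a loss, a law of $(Z,Y)$ and a value of $\lambda$ satisfying (A1) and (A2), and fix $\delta\in(0,1)$. Consider any sequence of problems with $k\to\infty$, $k/d\to0$ and $\liminf n/(k\log d)>0$. The following hold with probability tending to one.*

*(a) If $n\ge(1+\delta)n^*$, the relaxation recovers $S$, and so $P_{\rm IR}=P^*$.*

*(b) If $n\le(1-\delta)n^*$, then $1_S$ is not optimal in (3).*

*(c) If $n\le(1-\delta)n^*$ and the loss is curved, then $P_{\rm IR}<P^*$.*

Since $n^*\ge2k\log N$, the standing assumption on $n$ covers every fixed multiple of $n^*$. Part (c) excludes all $\binom dk$ supports at once, and this is where Theorem 1 is needed. For least squares with coefficients of equal magnitude,

$$n^*=\frac{2\,(\|w^*\|^2+\gamma^2/b^2)}{w_{\min}^2}\Big(\sqrt{\log(d-k)}+b\sqrt{\log k}\Big)^2,\qquad b=\frac{\rho}{n+\rho}.$$

When $\gamma=0$ and $b\to0$, this is the Lasso threshold $2k\log(d-k)$ of [20]. When $b\to1$, it takes the form familiar from marginal correlation screening [11].

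## 5 Optimal choice of the loss

The loss is chosen by the user, so it is natural to ask which loss makes the relaxation exact soonest. The corresponding question for estimation error is studied in [4,17]. Put

$$\bar z(y):=\mathbb E[Z\mid Y=y],\qquad \eta^2:=\mathbb E\,\bar z(Y)^2,\qquad \bar n:=\frac{2\log N}{\eta^2\theta_{\min}^2}.$$

Let $k_0\le k$ be the number of $j\in S$ with $|\theta_j|<2\theta_{\min}$.

**Theorem 4** *Fix a law of $(Z,Y)$ with $\eta>0$, and fix $\delta\in(0,1)$. Let $k\to\infty$ and $k/d\to0$.*

*(a) Let the loss and $\rho>0$ be arbitrary, and allow both to vary along the sequence. Assume either that the losses are differentiable or that the law of $Z$ given $Y$ has no atoms. If $n\le(1-\delta)\bar n$, then the probability of recovering $S$ tends to zero.*

*(b) Take the loss $\frac12(t-\bar z(y))^2$ and $\rho=\lambda n$, with $\lambda$ a large enough constant. The probability of recovering $S$ tends to one if*

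$$n\ge(1+\delta)\Big(1+\sqrt{\log k_0/\log N}\Big)^2\,\bar n .$$

*(c) If $Y=\operatorname{sign}(Z)$, then $\bar n=\pi\theta_{\min}^{-2}\log N$. For a suitable piecewise linear loss and ridge parameter, the probability of recovering $S$ tends to one whenever $n\ge(1+\delta)\bar n$.*

Thus the best threshold over all losses lies between $\bar n$ and $4\bar n$. It equals $\bar n$ when $k_0=d^{o(1)}$, and for sign measurements it does so at every sparsity level covered by the theorem. The condition on atoms holds for all discrete responses, and for regression with a noise density.

In regression with independent noise, $Y$ has a smooth density $p$. Differentiating the Gaussian convolution gives Tweedie's formula $\bar z(y)=-\|w^*\|\,p'(y)/p(y)$. Therefore

$$\bar n=\frac{2\log(d-k)}{\mathcal J\,w_{\min}^2},\qquad \mathcal J:=\int\frac{p'(y)^2}{p(y)}\,dy .$$

The Cramér–Rao inequality gives $1/\mathcal J\le\gamma^2+\|w^*\|^2$, with equality only for Gaussian noise. For every other noise law, the loss in (b), which depends on that law, lowers the variance factor in (1). The factor $1/\mathcal J$ is finite even when the noise has no moments.

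## 6 Discussion

For curved losses, we have shown that tightness of the interval relaxation certifies the selected variables as well as the objective value. We have located the sample size at which tightness sets in, and bounded from both sides how far a change of loss can lower it.

Several questions remain. For the hinge and absolute losses, Theorem 3 gives the sharp threshold for recovering $S$, but we have not excluded tightness at other supports below it. When $k_0$ is a power of $d$, Theorem 4 determines the best constant for general links only within a factor of four. Finally, all our results use independent Gaussian null columns, and it would be useful to know how much dependence Theorem 1 tolerates.

## 7 Appendix: Proofs

We use Bernstein's inequality and standard Gaussian tail bounds freely [19]. In particular, a standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$. If $q\ge2$, $p\ge q+4$ and $t\ge1$, its least singular value satisfies [12, Proposition 10.4]

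$$\mathbb P\Big[\sigma_{\min}\le\frac{p-q+1}{e\,t\sqrt p}\Big]\le t^{-(p-q+1)} . \tag{9}$$

### 7.1 Proof of Theorem 1

We append many fresh null columns to the design. A certified solution turns out to be so stable that the enlarged problem keeps most of its null variables. By symmetry, however, the enlarged problem should mostly select fresh ones. The fresh columns play the role of a ghost sample [18], or of the pseudovariables of [22], and they appear only in the proof.

Put $\ell:=\log(N/k)$. By enlarging $C$, we may assume that $\ell$ exceeds any given constant. For an integer $K\le N/k$, append $(K-1)N$ independent standard Gaussian columns to $X$, obtaining $\widetilde X$ with rows $\tilde x_i$. We extend $F$ and $w(T)$ to this design, and write

$$D(w',w):=\sum_{i}\Big\{f(\langle\tilde x_i,w'\rangle;y_i)-f(\langle\tilde x_i,w\rangle;y_i)-f'(\langle\tilde x_i,w\rangle;y_i)\langle\tilde x_i,w'-w\rangle\Big\}.$$

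**Lemma 1** *There is $c_*\in(0,1]$, depending only on the constants in Theorem 1, with the following property. With probability at least $1-2e^{-n}$, all sets $T,T'$ of at most $k$ columns of $\widetilde X$ satisfy*

$$D(w(T'),w(T))\ge c_*n\sum_{j\notin S}\big(w_j(T')-w_j(T)\big)^2 .$$

Set

$$\zeta:=c_*\min\{1,n/\rho\},\qquad \Lambda:=\zeta\ell,\qquad K:=\lceil e^{\Lambda/4}\rceil .$$

Then $K\le N/k$ for large $\ell$. We shall prove that

$$\mathbb P[\text{false certificate}]\le42e^{-\Lambda/4}+2e^{-n}. \tag{10}$$

This implies (6), because $e^{-n}\le(k/N)^\alpha$. We may assume $\Lambda\ge3$, since otherwise (10) is trivial.

For $1\le m\le k$ and $g\sim\mathcal N(0,1)$, define $t_m$ by $\mathbb P[|g|>t_m]=p_m:=4\Lambda m/N$. Since $p_m\le4\ell e^{-\ell}$, we have $t_m^2\ge\ell$ when $\ell$ is large.

**Lemma 2** *With probability at least $1-8e^{-\Lambda}$, the original design has the following property. If $|T|=k$, $m:=|T\setminus S|\ge1$, and a nonzero $v\in\mathcal V(T)$ satisfies (5), then $\min_{j\in T}|\langle X_j,v\rangle|>t_m\|v\|$.*

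We first deduce (10) from the two lemmas.

*Step 1: The certified solution.* Suppose that a false certificate occurs and that the property in Lemma 2 holds. Using only the original data, choose an optimal $w$ with a nonzero entry outside $S$, and a set $T\supseteq\operatorname{supp}(w)$ of size $k$. Then $w=w(T)$ and $1_T$ is optimal in (3). Proposition 1 supplies $v\in\mathcal V(T)$ satisfying (5), and $v\ne0$ by (4). Put

$$m:=|T\setminus S|\ge1,\qquad c_j:=\langle\widetilde X_j,v\rangle,\qquad \tau:=\min_{j\in T}|c_j|>t_m\|v\| .$$

*Step 2: Stability.* The enlarged problem (2) has finitely many optimal solutions. Let $w'$ be drawn uniformly from them, and let $T'$ be its support, so that $w'=w(T')$. By (4),

$$0\ge F(w')-F(w)=D(w',w)+\sum_{j\in T'}\Big(\frac\rho2w_j'^2-c_jw_j'\Big)+\sum_{j\in T}\frac{c_j^2}{2\rho}.$$

On the event of Lemma 1, $D(w',w)\ge\zeta\rho\sum_{j\notin S}(w_j'-w_j)^2$. After this substitution the right side is a sum over coordinates. Write $e_j:=(c_j^2/\tau^2-1-\zeta)_+$. In units of $\tau^2/(2\rho)$, coordinate $j$ contributes at least

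- $0$, if $j\in T\cap T'$;
- $1$, if $j\in T\setminus T'$, and $1+2\zeta$ if in addition $j\notin S$;
- $-1$, if $j\in T'\setminus T$ is an original column, by (5);
- $-\dfrac{c_j^2/\tau^2}{1+2\zeta}\ge-1+\dfrac{\zeta-e_j}{1+2\zeta}$, if $j\in T'$ is fresh.

Let $q_-$ count the null columns in $T\setminus T'$, and let $q_+$ count the fresh columns in $T'$. Since $|T'\setminus T|\le|T\setminus T'|$, summing these bounds gives

$$\zeta(q_-+q_+)\le\sum_{j\text{ fresh}}e_j . \tag{11}$$

*Step 3: The fresh columns.* Given the original design, $c_j/\|v\|$ is standard normal for each fresh $j$. The function $t\mapsto e^{t^2/2}\,\mathbb P[|g|>t]$ decreases on $[0,\infty)$. Therefore

$$\mathbb E[e_j\mid X]\le\int_{1+\zeta}^\infty\mathbb P[g^2>st_m^2]\,ds\le\frac{2p_m}{t_m^2}e^{-\zeta t_m^2/2}\le\frac{8\zeta m}{N}e^{-\Lambda/2}.$$

By Markov's inequality, the right side of (11) exceeds $\zeta m/2$ with conditional probability at most $16Ke^{-\Lambda/2}$. Otherwise $q_-+q_+\le m/2$. In that case $T'$ contains at least $m/2$ original null columns and at most $m/2$ fresh ones.

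*Step 4: Symmetry.* The set $T'$ is defined whether or not a false certificate occurs, and its law is invariant under permutations of all $KN$ null columns. Given that $T'\setminus S$ is nonempty, the expected fraction of original columns in it is $1/K$. Hence the probability that it is nonempty and at least half original is at most $2/K$. Altogether,

$$\mathbb P[\text{false certificate}]\le8e^{-\Lambda}+2e^{-n}+16Ke^{-\Lambda/2}+2/K,$$

which gives (10). □

*Proof of Lemma 1* The enlarged design has at most $2N^2/k$ columns. The number of column sets $U$ with $|U|\le2k$ is therefore at most $(eN^2/k^2)^{2k}\le e^{6k\ell}\le e^{6n/\alpha}$. Since $\ell$ is large, $n\ge40k$.

Fix such a $U$ and a set $I$ of at least $n/2$ rows. Choose a subspace of $\mathbb R^I$ of dimension $p=\lceil n/4\rceil$ that is orthogonal to the columns of $X_{I,U\cap S}$. The projections onto it of the null columns in $U$ form a standard Gaussian matrix. Pad this matrix with independent columns to size $p\times2k$. By (9), its least singular value is at least $\sqrt n/(5et)$, except with probability $t^{-n/5}$.

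Choose $t=t(\alpha)$ so that $2^ne^{6n/\alpha}t^{-n/5}\le e^{-n}$. With probability at least $1-e^{-n}$,

$$\sum_{i\in I}\langle\tilde x_i,\Delta\rangle^2\ge\frac{n}{(5et)^2}\sum_{j\notin S}\Delta_j^2\qquad\text{whenever }\|\Delta\|_0\le2k\text{ and }|I|\ge n/2 . \tag{12}$$

In case (i), the lemma follows from $D(w',w)\ge\frac\nu2\|\widetilde X(w'-w)\|^2$.

In case (ii), a union bound shows that, except with probability $e^{-n}$, every $|T|\le k$ has $\|\widetilde X_T\|\le H'\sqrt n$, where $H'=H'(H,\alpha)$. For $w=w(T)$, convexity and $F(w)\le F(0)$ give

$$\frac\rho2\|w\|^2\le H\sqrt n\,\|\widetilde Xw\|\le HH'n\|w\| .$$

Thus $\|\widetilde Xw\|\le R\sqrt n/2$ with $R:=4H^2H'^2$, so at most $n/4$ fitted values lie outside $[-R,R]$. For any $T,T'$, at least $n/2$ rows have both fitted values in this interval. Apply $\nu_R$-strong convexity and (12) to these rows. The other terms of $D$ are nonnegative. □

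*Proof of Lemma 2* We use the block argument for stable sample compression from [7]. Since $f$ is differentiable, $\Phi$ is strictly convex on its domain [16, Theorem 26.3]. For a set $\mathcal A$ of columns, let $v_{\mathcal A}$ be the unique minimizer of

$$v\mapsto\Phi(v)+\frac1{2\rho}\max_{U\subseteq\mathcal A,\ |U|\le k}\|X_U^\top v\|^2 .$$

If $(T,v)$ is as in the lemma and $\mathcal A\supseteq T$, then $v_{\mathcal A}=v$. Indeed, this function dominates $\Phi+\|X_T^\top\cdot\|^2/(2\rho)$, which $v$ minimizes, and the two agree at $v$ by (5).

For each $m\le k$, fix a partition of the null columns into $2m$ blocks of size at least $N/(4m)$. Consider the at most $4^m$ sets $\mathcal A$ formed by $S$ and $m$ of the blocks. For each of them, at least $N/4$ null columns lie outside $\mathcal A$, and these are independent of $v_{\mathcal A}$. Hence

$$\mathbb P\Big[v_{\mathcal A}\ne0,\ \max_{j\notin\mathcal A}|\langle X_j,v_{\mathcal A}\rangle|\le t_m\|v_{\mathcal A}\|\Big]\le(1-p_m)^{N/4}\le e^{-\Lambda m}.$$

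Every $T$ with $|T\setminus S|=m$ lies in one of these sets. By (5), a pair $(T,v)$ violating the lemma forces the corresponding event. Finally, $\sum_{m\ge1}4^me^{-\Lambda m}\le8e^{-\Lambda}$. □

### 7.2 The dual vector on the true support

The three lemmas in this subsection hold for every loss and every $\rho>0$. We identify vectors supported on $S$ with elements of $\mathbb R^k$. Let $\mathbf Z:=(Z_i)_{i\le n}$, and let the columns of $Q\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of $\theta^\perp$. Then

$$X_S=\mathbf Z\theta^\top+WQ^\top,$$

where $W$ is standard Gaussian and independent of $(\mathbf Z,y)$. Let $\hat w:=w(S)$, let $v$ be the element of least norm in $\mathcal V(S)$, and put

$$C_j:=\frac{\langle X_j,v\rangle}{\|v\|},\qquad A:=\frac{\langle\mathbf Z,v\rangle}{\|v\|}=\frac{\rho\langle\theta,\hat w\rangle}{\|v\|},\qquad B:=\frac{\|W^\top v\|}{\|v\|}=\frac{\rho\|Q^\top\hat w\|}{\|v\|}.$$

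These are set to zero if $v=0$. Given $(X_S,y)$ with $v\neq0$, the variables $C_j$ for $j\notin S$ are i.i.d. standard normal.

The vector $v$ depends on $\mathbf Z$ and $W$. The next lemma says that it is nevertheless about as weakly aligned with them as a fixed vector would be.

**Lemma 3** *Let $\Psi$ be a fixed proper function on $\mathbb R^n$, let $M$ be a random matrix with $n$ rows, and let $v=v(M)$ minimize $\Psi(v)+\|M^\top v\|^2/(2\rho)$. For all $t\geq0$,*

$$\mathbb P\big[\|M^\top v\|>t\|v\|\big]^2\le2\sup_{\|e\|=1}\mathbb P\big[\|M^\top e\|>t\big].$$

*Proof* Let $(M',v')$ be an independent copy of $(M,v)$. Adding the two optimality inequalities cancels $\Psi$ and gives

$$\|M^\top v\|^2+\|M'^\top v'\|^2\le\|M^\top v'\|^2+\|M'^\top v\|^2 .$$

If the event in the lemma holds for both copies, then $\|M^\top v'\|>t\|v'\|$ or $\|M'^\top v\|>t\|v\|$. In each of these two events the matrix is independent of the vector. □

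**Lemma 4** *For $j\in S$, we have $C_j=A\theta_j+BU_j$, where $U$ is uniform on the unit sphere of $\theta^\perp$; the second term is absent if $k=1$. Moreover, $\mathbb P[B|U_j|>2t]\le4e^{-t^2/4}$ for all $t>0$.*

*Proof* We have $X_S^\top v=\langle\mathbf Z,v\rangle\theta+QW^\top v$, and $v$ depends on $W$ only through $WW^\top$. Replacing $W$ by $WO$, with $O$ orthogonal, preserves the law of the data, fixes $v$, and rotates $W^\top v$. This gives the representation, by the same invariance argument as in [10].

Apply Lemma 3 with $M=W$, conditionally on $(\mathbf Z,y)$. It gives $\mathbb P[B>\sqrt{k-1}+t]\le\sqrt2e^{-t^2/4}$. Combine this with $|U_j|\le1$ and the spherical bound $\mathbb P[\sqrt{k-1}\,|U_j|>t]\le2e^{-t^2/2}$. □

**Lemma 5** *Almost surely, either $\mathcal V(S)=\{v\}$ or $\hat w\in\mathbb R\theta$. If the law of $Z$ given $Y$ has no atoms, then almost surely either $\mathcal V(S)=\{v\}$ or $\hat w=0$.*

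*Proof* By (4), the difference of two elements of $\mathcal V(S)$ lies in the kernel of $X_S^\top$. It is supported on rows $i$ for which $\langle x_i,\hat w\rangle$ is a kink of $f(\cdot;y_i)$. Almost surely, any $k$ or fewer rows of $X_S$ are linearly independent. Nonuniqueness therefore gives a set $I$ of $k+1$ rows with $X_{I,S}\hat w=t_I$, where $t_I$ is a vector of kinks. Given $y$, there are only countably many such vectors.

Condition on $(\mathbf Z,y)$. If $t_I\notin\mathbb R\mathbf Z_I$, the square matrix $[\mathbf Z_I,\,t_I,\,W_I]$ is almost surely nonsingular, which is incompatible with $X_{I,S}\hat w=t_I$. Hence $t_I=s\mathbf Z_I$ for some $s$. Since $X_{I,S}$ has full column rank, $\hat w=s\theta$.

If $s\ne0$, then $\mathbf Z_I$ lies on one of countably many lines determined by $y$. Its $k+1\ge2$ coordinates are conditionally independent given $y$, so this has probability zero when their laws have no atoms. □

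### 7.3 Proof of Theorem 2

Let $\mathbf V$ have entries $V_i=-f'(\mu Z_i;y_i)$. Since $\lambda|\mu|\le\sigma\le\Gamma$ and $k\theta_{\min}^2\le1$, we have $k\chi\le n(\lambda\mu/\Gamma)^2\le n$. We may assume $\chi\ge256$. Except with probability $Ce^{-c\chi}$, for universal $c$ and $C$,

$$\|\mathbf V\|\le2\Gamma\sqrt n,\qquad \|X_S\|\le3\sqrt n,\qquad |\langle\mathbf Z,\mathbf V\rangle-\rho\mu|\le\rho|\mu|/4,$$

$$\|W^\top\mathbf V\|\le\|\mathbf V\|\big(\sqrt k+\sqrt\chi/16\big)\le\rho|\mu|/4 .$$

The third bound is Bernstein's inequality, and the fourth uses the independence of $W$ and $\mathbf V$.

On this event, the subgradient $\rho\mu\theta-X_S^\top\mathbf V$ of $F|_{\mathbb R^S}$ at $\mu\theta$ has norm at most $\rho|\mu|/2$. Strong convexity gives $\|\hat w-\mu\theta\|\le|\mu|/2$. The inequality in (A1) extends to all subgradients by taking limits, so

$$\|v\|\le\|\mathbf V\|+L_0\sqrt n+L_1\|X_S(\hat w-\mu\theta)\|\le4\Gamma\sqrt n .$$

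Thus $v\ne0$ and $|A|\theta_{\min}\ge\sqrt\chi/8$.

Put $t=\sqrt\chi/25$. By Lemma 4 and a union bound, except with further probability $4de^{-t^2/4}$, we have $B|U_j|\le2t$ on $S$ and $|C_j|\le t$ off $S$. Since $\sqrt\chi/8>3t$, inequality (5) is then strict. Taking $c_0$ large absorbs the prefactors. □

### 7.4 Proof of Theorem 3

The main step is to find the limits of $A$ and $B$.

**Lemma 6** *Under the assumptions of Theorem 3, $A/\sqrt n\to\lambda\mu/\sigma$ and $B/\sqrt k\to b$ in probability.*

We first complete the proof of the theorem. By Lemma 6, $B>0$ with probability tending to one, and then $\mathcal V(S)=\{v\}$ by Lemma 5. It therefore suffices to test (5) at $v$. Put $\tau_N:=\sqrt{2\log N}$, so that

$$\max_{j\notin S}|C_j|=(1+o_P(1))\tau_N .$$

Take $R^2\sim\chi^2_{k-1}$ and $g_0\sim\mathcal N(0,1)$, independent of each other and of $U$. Then $g:=RU+g_0\theta$ is standard normal in $\mathbb R^k$. Lemmas 4 and 6 give, for $j\in S$,

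$$C_j=A'\theta_j+b'g_j,\qquad b':=B/R=b+o_P(1),\qquad A':=A-b'g_0=(1+o_P(1))\operatorname{sign}(\mu)\,a\sqrt n .$$

*Part (a).* The probability that $|g_j|>\sqrt{2\log j}+\sqrt{\tau_N}$ for some $j\le k$ is at most $2(1+\log k)e^{-\tau_N/2}$, which tends to zero. By (8),

$$a\sqrt n|\theta_j|\ge\sqrt{1+\delta}\,\big(\tau_N+b\sqrt{2\log j}\big)\quad\text{for all } j\le k .$$

Hence $\min_{j\in S}|C_j|\ge(\sqrt{1+\delta}-o_P(1))\tau_N$, and (5) is strict with probability tending to one.

*Part (b).* Let $j^*$ attain the maximum in (8), and put $j^\circ:=\min\{j^*,\lfloor N^{1-\delta/2}\rfloor\}$. Let $s_j:=\operatorname{sign}(\mu\theta_j)$, and let $l$ minimize $s_jg_j$ over $j\le j^\circ$. Then $s_lg_l=-\sqrt{2\log j^\circ}+O_P(1)$. Also

$$a\sqrt n|\theta_l|\le a\sqrt n|\theta_{j^*}|\le\sqrt{1-\delta}\,\tau_N+b\sqrt{2\log j^*}.$$

Using $b\le1$ and $j^*\le N$, we obtain

$$-\sqrt{1-\delta/2}-o_P(1)\ \le\ \frac{s_lC_l}{\tau_N}\ \le\ \sqrt{1-\delta}+1-\sqrt{1-\delta/2}+o_P(1).$$

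Both constants have magnitude less than one, so (5) fails with probability tending to one.

*Part (c).* If the relaxation is tight and no false certificate occurs, then $P_{\rm IR}=P^*=G(1_S)$. By part (b), this has vanishing probability. Condition (ii) of Theorem 1 holds for a fixed $H$ with probability tending to one. Applying that theorem conditionally on $(X_S,y)$ shows that a false certificate also has vanishing probability. □

*Proof of Lemma 6* Put $r:=\sqrt{k/n}\to0$ and $s:=r\sigma/(\lambda+\kappa)$. We construct a point at which $F|_{\mathbb R^S}$ has a subgradient of norm $o_P(nr)$.

*Step 1: Continuity of the scores.* Suppose that a random vector $\omega\in\mathbb R^n$ has $\|\omega\|=o_P(\sqrt n)$, and that $-v_i'\in\partial f(\mu Z_i+\omega_i;y_i)$ for all $i$. We claim that

$$\|v'-\mathbf V\|=o_P(\sqrt n). \tag{13}$$

For $\epsilon>0$, let $\Omega_i:=f'(\mu Z_i+\epsilon;y_i)-f'(\mu Z_i-\epsilon;y_i)$. Monotonicity when $|\omega_i|<\epsilon$, and (A1) otherwise, give

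$$|v_i'-V_i|\le\Omega_i+(L_0/\epsilon+L_1)|\omega_i| .$$

Moreover, $\mathbb E\Omega_i^2\le(L_0+2L_1\epsilon)(h_1(\epsilon)-h_1(-\epsilon))$, which tends to zero with $\epsilon$. This proves (13).

*Step 2: A trial point.* We use one step of Gaussian conditioning, as in [6]. Since $\|\mathbf V\|=(1+o_P(1))\sigma\sqrt n$, we may assume $\mathbf V\ne0$. Put $\bar V:=\mathbf V/\|\mathbf V\|$ and $\Pi:=I-\bar V\bar V^\top$. We can write

$$W=\bar V\xi^\top+\Pi\widetilde W,$$

where $\xi$ and $\widetilde W$ are standard Gaussian, independent of each other and of $(\mathbf Z,y)$. Let $e:=\xi/\|\xi\|$. Within this proof, let $g:=\widetilde We$, which is standard normal in $\mathbb R^n$ and independent of $(\mathbf Z,y,\xi)$. Then

$$q:=We=g+\beta\mathbf V,\qquad \beta:=\frac{\|\xi\|-\langle\bar V,g\rangle}{\|\mathbf V\|}=(1+o_P(1))\frac r\sigma .$$

The trial point is $w^\circ:=\mu\theta+sQe$, for which $X_Sw^\circ=\mu\mathbf Z+sq$. Define

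$$J_i(t):=\frac{f'(\mu Z_i+st;y_i)-f'(\mu Z_i;y_i)}{s},\qquad \Delta_i:=sJ_i(q_i).$$

Then $\rho w^\circ-X_S^\top(\mathbf V-\Delta)$ is a subgradient at $w^\circ$, and $\|\Delta\|=o_P(\sqrt n)$ by (13).

*Step 3: Two averages.* We claim that

$$\langle\mathbf Z,\Delta\rangle=o_P(ns),\qquad \langle q,\Delta\rangle=(\kappa+o_P(1))\,ns . \tag{14}$$

Conditions (A1) and (A2) imply $|h_\phi(t)-h_\phi(0)|\le C|t|$ for all $t$. Thus $\mathbb E[\phi(Z_i)J_i(t)]$ is bounded in magnitude by $C|t|$ and converges to $h_\phi'(0)t$. Dominated convergence gives

$$\mathbb E[Z_iJ_i(g_i)]\to0,\qquad \mathbb E[g_iJ_i(g_i)]\to\kappa .$$

Since $|J_i(t)|\le L_0/s+L_1|t|$, the corresponding sample averages have variance $O(1/(ns^2))=O(1/k)$. They therefore converge in probability to the same limits.

We next replace $J_i(g_i)$ by $J_i(q_i)$. Fix $\epsilon>0$. On the event $|\beta|\le2r/\sigma$,

$$|J_i(q_i)-J_i(g_i)|\le J_i(g_i+\epsilon)-J_i(g_i-\epsilon)+C_\epsilon|V_i|\,\mathbf 1\{|V_i|>\epsilon\sigma/(2r)\}.$$

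When the indicator vanishes, this follows from monotonicity. Otherwise the left side is at most $L_0/s+L_1|\beta V_i|\le C_\epsilon|V_i|$.

After multiplication by $|Z_i|+|g_i|$, the expectation of the right side converges to $2\epsilon\,(h_{|z|}'(0)+\kappa\,\mathbb E|g_i|)$. As $\epsilon$ is arbitrary, the replacement changes both averages by $o_P(1)$. Finally,

$$|\langle q-g,\Delta\rangle|\le|\beta|\,\|\mathbf V\|\,\|\Delta\|=o_P(ns).$$

This proves (14).

*Step 4: The subgradient is small.* By (A1), $\mathbb E[Z^2V^2]<\infty$. The component of the subgradient along $\theta$ is therefore

$$n\lambda\mu-\langle\mathbf Z,\mathbf V\rangle+\langle\mathbf Z,\Delta\rangle=O_P(\sqrt n)+o_P(ns)=o_P(nr).$$

Since $\langle q,\mathbf V\rangle=\|\xi\|\|\mathbf V\|=(1+o_P(1))nr\sigma$, its component along $Qe$ is

$$n\lambda s-\langle q,\mathbf V\rangle+\langle q,\Delta\rangle=ns(\lambda+\kappa)-nr\sigma+o_P(nr)=o_P(nr).$$

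The remaining component is $Q(I-ee^\top)\widetilde W^\top\Pi\Delta$. Given $(\mathbf Z,y,\xi,g)$, the vector $\Delta$ is fixed, while $\widetilde W(I-ee^\top)$ still has independent standard Gaussian rows in $e^\perp$. The conditional mean squared norm of this component is thus at most $k\|\Delta\|^2=o_P(n^2r^2)$.

Strong convexity now gives $\|\hat w-w^\circ\|=o_P(r)$. Hence

$$\langle\theta,\hat w\rangle=\mu+o_P(1),\qquad \|Q^\top\hat w\|=(1+o_P(1))s .$$

Also $\|X_S(\hat w-\mu\theta)\|=o_P(\sqrt n)$, so (13) gives $\|v\|=(1+o_P(1))\sigma\sqrt n$. Substituting into the definitions of $A$ and $B$ proves the lemma. □

### 7.5 Proof of Theorem 4

*Part (a).* Let $\bar{\mathbf z}:=(\bar z(y_i))_{i\le n}$. Given $(W,y)$, the $Z_i$ are independent with means $\bar z(y_i)$. For a fixed unit vector $e$, Chebyshev's inequality gives

$$\mathbb P\big[|\langle\mathbf Z,e\rangle|>\|\bar{\mathbf z}\|+t\ \big|\ W,y\big]\le\frac{\max_i\operatorname{Var}(Z_i\mid y_i)}{t^2}\le\frac{\mathbb E[\max_iZ_i^2\mid y]}{t^2}.$$

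Apply Lemma 3 conditionally, with $M=\mathbf Z$, and take expectations. Since $\mathbb E\max_iZ_i^2\le4\log(2n)$,

$$\mathbb P\big[|A|>\|\bar{\mathbf z}\|+t\big]\le\sqrt{8\log(2n)}\,/\,t .$$

This bound does not involve the loss or $\rho$. We have $n\le(1-\delta)\bar n$ and $\bar n\to\infty$, so the law of large numbers gives $|A|\le(\sqrt{1-\delta}+o_P(1))\,\eta\sqrt{\bar n}$. By Lemma 4,

$$|C_1|\le|A|\theta_{\min}+O_P(1)\le\big(\sqrt{1-\delta}+o_P(1)\big)\sqrt{2\log N}. \tag{15}$$

Suppose that the relaxation recovers $S$. Then $\hat w\ne0$, since otherwise $u=0$ would also be optimal, and so $v\ne0$. Moreover $\mathcal V(S)=\{v\}$, by (4) for differentiable losses and by Lemma 5 otherwise. Proposition 1 then requires $|C_1|\ge\max_{j\notin S}|C_j|$. By (15), this has probability tending to zero.

*Part (b).* The loss satisfies (A1) and (A2), with

$$\mu=\frac{\eta^2}{1+\lambda},\qquad V=\bar z(Y)-\mu Z,\qquad b=\frac\lambda{1+\lambda},\qquad \frac1{a^{2}}=1+\frac{\eta^{-2}-1}{b^2}.$$

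Hence $a\to\eta$ as $\lambda\to\infty$. In (8), the terms with $j>k_0$ are at most $2\log N/(a\theta_{\min})^2$, because $|\theta_j|\ge2\theta_{\min}$ and $j\le N$. Therefore

$$n^*\le\frac{\eta^2}{a^2}\Big(1+\sqrt{\log k_0/\log N}\Big)^2\bar n .$$

Choose $\lambda$ with $\eta^2/a^2<1+\delta$, and apply Theorem 3(a).

*Part (c).* Here $\eta=\mathbb E|Z|=\sqrt{2/\pi}$. For $M\ge1$, take

$$f(t;y)=-yt+M\,(M^{-3}-yt)_+,\qquad \lambda=\mathbb E\big[|Z|\,(1+M\mathbf 1\{|Z|<M^{-3}\})\big].$$

The first-order condition gives $\mu=1$. Conditions (A1) and (A2) hold, with

$$V=Y\big(1+M\mathbf 1\{|Z|<M^{-3}\}\big),\qquad \kappa=2M\varphi(M^{-3}),$$

where $\varphi$ is the standard normal density. As $M\to\infty$, we have $\lambda\to\eta$, $\sigma\to1$ and $\kappa\to\infty$. Thus $a\to\eta$ and $b\to0$. Since $n^*\le(1+b)^2(\eta/a)^2\,\bar n$, the claim follows from Theorem 3(a) for a large enough fixed $M$. □

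## References

1. Askari, A., d'Aspremont, A., El Ghaoui, L.: Approximation bounds for sparse programs. SIAM J. Math. Data Sci. **4** (2022)
2. Atamtürk, A., Gómez, A.: Rank-one convexification for sparse regression. J. Mach. Learn. Res. **26** (2025)
3. Bai, Z.D., Rao, C.R., Wu, Y.: M-estimation of multivariate linear regression parameters under a convex discrepancy function. Stat. Sin. **2** (1992)
4. Bean, D., Bickel, P.J., El Karoui, N., Yu, B.: Optimal M-estimation in high-dimensional regression. Proc. Natl. Acad. Sci. **110** (2013)
5. Bertsimas, D., Pauphilet, J., Van Parys, B.: Sparse classification: a scalable discrete optimization perspective. arXiv:1710.01352
6. Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys. **325** (2014)
7. Bousquet, O., Hanneke, S., Moran, S., Zhivotovskiy, N.: Proper learning, Helly number, and an optimal SVM bound. In: Conference on Learning Theory (2020)
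8. Cifuentes, D., Li, Z.: Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215
9. Dong, H.: On the exact recovery of sparse signals via conic relaxations. arXiv:1603.04572
10. El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B.: On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. **110** (2013)
11. Fletcher, A.K., Rangan, S., Goyal, V.K.: Necessary and sufficient conditions for sparsity pattern recovery. IEEE Trans. Inf. Theory **55** (2009)
12. Halko, N., Martinsson, P.G., Tropp, J.A.: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. **53** (2011)
13. Li, K.-C., Duan, N.: Regression analysis under link violation. Ann. Stat. **17** (1989)
14. Neykov, M., Lin, Q., Liu, J.S.: Signed support recovery for single index models in high-dimensions. arXiv:1511.02270
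15. Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via Boolean relaxations. Math. Program. Ser. B **151**, 63–87 (2015)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
17. Taheri, H., Pedarsani, R., Thrampoulidis, C.: Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284
18. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16** (1971)
19. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
20. Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory **55**, 2183–2202 (2009)
21. Wang, Y., Zhou, Y., Huang, X., Huang, K., Zhang, J., Ma, J.: Learning sparse group models through Boolean relaxation. In: International Conference on Learning Representations (2023)
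22. Wu, Y., Boos, D.D., Stefanski, L.A.: Controlling variable selection by the addition of pseudovariables. J. Am. Stat. Assoc. **102** (2007)
23. Xie, W., Deng, X.: Scalable algorithms for the sparse ridge regression. arXiv:1806.03756
24. Yi, S., Li, Y.: Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738
25. Zhu, Z., Wu, S.: On sure early selection of the best subset. arXiv:2107.06939
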